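# Halving the Exponent of Planar Maximum Covering Location by Ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Planar Maximum Covering Location by Ellipses, $m$ ellipses of prescribed shapes must cover as much weight as possible from $n$ demand points. Tedeschi and Andretta solve the problem in $O(mn^{3m+1})$ time when the ellipses may rotate, and in $O(mn^{2m+1})$ time when they are axis-parallel. For every fixed $m\ge2$ and $\varepsilon>0$, we give deterministic exact algorithms, in the algebraic real RAM model, that run in $O(n^{3m/2+\varepsilon})$ and $O(n^{m+\varepsilon})$ time, respectively. In particular, two disks can be placed optimally in $O(n^{2+\varepsilon})$ time. The algorithms also yield $(\max,+)$-circuits of these sizes for the optimal value. For such circuits and worst-case shapes, we prove that both exponents are optimal for $m=2$, and optimal up to an additive absolute constant for every fixed $m$.

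*Keywords:* Maximum covering, Ellipses, Exact algorithms, Cuttings, Tropical circuits

## 1. Introduction

The Planar Maximum Covering Location Problem goes back to [1]. It asks where to put $m$ facilities in the plane so that the demand points within their reach, out of $n$ weighted ones, have the largest total weight. Most of the literature concerns disks. In [2], one disk is placed in $O(n^2)$ time. In [3], a fixed number $m\ge2$ of unit disks is placed in $O(n^{2m-1}\log n)$ time, and an output-sensitive version with the same worst case is given in [4]. In [5], a variant with two disjoint disks is solved in $O(n^{8/3}\log^2n)$ time. For large $m$, the method of [6] covers points by disks in $n^{O(\sqrt m)}$ time. It relies on the planarity of a Voronoi diagram of the solution, which is not available for ellipses that cross each other in four points.

Axis-parallel ellipses were introduced in [7], and freely rotating ellipses in [8]. Both works use mathematical programming and heuristics. In [9], Tedeschi and Andretta call these two problems MCE and MCER. They construct a list of at most $n^2$ candidate locations per ellipse for MCE, and at most $n^3$ for MCER, and show that one of the resulting $n^{2m}$ or $n^{3m}$ combinations is optimal [9, Theorems 1 and 2]. This gives running times of $O(mn^{2m+1})$ and $O(mn^{3m+1})$. We know of no later bounds whose exponents grow more slowly with $m$. Recent work on covering addresses other questions: approximation [10], running times exponential in $n$ [11], and abstract set systems parameterized by set sizes and element frequencies [12].

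In this work, we halve both exponents. Let $d=2$ for MCE and $d=3$ for MCER.

- For fixed $\varepsilon>0$ and all $m\ge2$, an optimal solution can be found in $m^{O(m)}n^{dm/2+\varepsilon}$ time and polynomial space on an algebraic real RAM (Theorem 1). Shapes and weights are arbitrary, and general position is not assumed.
- For every fixed $m\ge2$, there are instances on which every $(\max,+)$-circuit for the optimal value has size $\Omega(n^{d\max\{2,\,m-27\}/2})$ (Theorem 2). These circuits are the usual model of pure dynamic programming. They capture our algorithm, as well as the enumeration of [9] without its pruning rule.

| Problem, with $m\ge2$ fixed | Earlier bound | Theorem 1 |
|---|---|---|
| MCER | $O(n^{3m+1})$ [9] | $O(n^{3m/2+\varepsilon})$ |
| MCE | $O(n^{2m+1})$ [9] | $O(n^{m+\varepsilon})$ |
| Two unit disks | $O(n^3\log n)$ [3] | $O(n^{2+\varepsilon})$ |

The algorithm adapts two ideas developed for Klee's measure problem. From Overmars and Yap [13] comes a partition of a product space into regions where the variables separate. From Chan [14] comes the alternation between cutting a problem and simplifying it. Here each variable is the location of a whole ellipse, so intervals are replaced by cells of weighted cuttings, and simplification acts on candidate lists. A related separation argument for covering by three rectangles appears in [15].

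The lower bound follows the exchange method of [16, 17]. Its last step resembles the treewidth arguments of [18, 19].

Our results are asymptotic. The hidden constants are large, and we report no numerical experiments.

## 2. Definition

An instance consists of a set $\mathcal P\subset\mathbb R^2$ of $n$ points, a weight $w_p>0$ for each $p\in\mathcal P$, and semi-axes $a_j\ge b_j>0$ for $j=1,\dots,m$. Disks are allowed. We write $w(A)=\sum_{p\in A}w_p$, and assume $m\ge2$ throughout.

A *location* is a point $x\in\mathbb R^d$. For MCER, $x=(q,t)$ gives the center $q$ and the angle of rotation $2\arctan t$. For MCE, $x=q$ and we set $t=0$. Let $E_j(x)$ be the closed region bounded by the $j$-th ellipse at location $x$. With $(u,v)=p-q$, we have $p\in E_j(x)$ exactly when

$$
\frac{((1-t^2)u+2tv)^2}{a_j^2}+\frac{((1-t^2)v-2tu)^2}{b_j^2}-(1+t^2)^2\le0. \tag{1}
$$

The left side is a polynomial in $x$ of degree at most six.

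A *solution* is a tuple $Q=(x_1,\dots,x_m)$ of locations. We put $E(Q)=\bigcup_jE_j(x_j)$, and the problem is to maximize $w(\mathcal P\cap E(Q))$.

We use the algebraic real RAM that is customary for arrangements of curves and surfaces. Arithmetic and comparisons take constant time, and so does finding the real roots of a polynomial of constant degree. Hence a semialgebraic set of constant description complexity can be tested for emptiness, and a point of it found, in constant time. The analysis in [9] likewise charges constant time for solving a sextic. Logarithms are in base 2.

### 2.1. Facility Cost

In the variants MCE-$k$ and MCER-$k$ of [9], exactly $k$ of the ellipses are selected and their costs are subtracted from the covered weight. As in [9], one can try every selection. For $k\ge2$, Theorem 1 then gives the running time $\binom mk k^{O(k)}n^{dk/2+\varepsilon}$.

## 3. Partitioning the solutions so that few points depend on two ellipses

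The ellipses cannot be optimized one at a time, because several of them may compete for a point. In this section, we divide the solution space into parts in which this happens for few points.

**Definition 1.** A point $p$ *$j$-crosses* a set $\Delta\subset\mathbb R^d$ if $p\in E_j(x)$ for some, but not all, $x\in\Delta$. A *box* is a product $\Delta_1\times\dots\times\Delta_m$ of nonempty subsets of $\mathbb R^d$. A point is *contested* in the box if it $j$-crosses $\Delta_j$ for at least two indices $j$.

### 3.1. Cuttings for one ellipse

The following lemma is the standard cutting theorem (see, for example, [22]) applied to (1). A *cell* is a nonempty semialgebraic set whose description complexity is bounded by an absolute constant.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Given $j$, a multiset $Z$ of $z\ge1$ points, and $r\ge1$, one can deterministically compute, in $O(zr^{c_0})$ time, a partition of $\mathbb R^d$ into at most $c_0r^d\log^4(2r)$ cells, each $j$-crossed by at most $z/r$ elements of $Z$.*

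*Proof.* We recall the two published ingredients.

- By [20], given $s\ge2$ polynomials of bounded degree in $d\in\{2,3\}$ variables, one can compute in polynomial time a partition of $\mathbb R^d$ into $O(s^d\log s)$ cells, on each of which every polynomial has constant sign.
- By [21], for a range space on $z$ elements with a subsystem oracle of constant dimension, one can compute in $O(zr^{O(1)})$ time a subset of size $O(r\log 2r)$ that meets every range with more than $z/r$ elements.

For each possible cell, take as a range the elements of $Z$ that $j$-cross it. By quantifier elimination, these ranges form a semialgebraic family of constant complexity, so the required oracle exists. Compute the subset, and apply the first result to its polynomials (1). No point of the subset $j$-crosses a resulting cell, so at most $z/r$ elements of $Z$ do. □

### 3.2. Cuttings for all the ellipses

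Cutting each factor independently need not help, since the same points could cross all factors of a box. We therefore cut the factors in order, giving extra multiplicity to the points that have already crossed one.

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. For every nonempty $Z\subset\mathcal P$ and $r\ge1$, the space $(\mathbb R^d)^m$ can be partitioned into at most*

$$
\left(c_1(mr)^d\log^4(2mr)\right)^m
$$

*products of cells, each with fewer than $|Z|/r^2$ contested points of $Z$. These boxes can be listed using $|Z|(mr)^{O(1)}$ space and $|Z|(mr)^{O(1)}$ amortized time per box.*

*Proof.* Let $z=|Z|$ and $\lambda=\lceil r\rceil$. Suppose that $\Delta_1,\dots,\Delta_{j-1}$ have been chosen. Let $H_j$ be the set of points of $Z$ that $i$-cross $\Delta_i$ for some $i<j$. We maintain the bound

$$
|H_j|\le\frac{(j-1)z}{m\lambda}, \tag{2}
$$

which holds for $H_1=\emptyset$.

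Give multiplicity $\lambda$ to the points of $H_j$, and multiplicity 1 to the rest of $Z$. By (2), the total is at most $2z$. Apply Lemma 1 to this multiset with index $j$ and parameter $2m\lambda$, and branch over all choices of a cell $\Delta_j$.

The points that $j$-cross $\Delta_j$ have total multiplicity at most $z/(m\lambda)$. This proves (2) for $j+1$. It also shows that at most $z/(m\lambda^2)$ points of $H_j$ $j$-cross $\Delta_j$.

After $m$ choices we have a box, and these boxes partition $(\mathbb R^d)^m$. A contested point lies in $H_j$ and $j$-crosses $\Delta_j$ for some $j\ge2$. There are therefore at most $(m-1)z/(m\lambda^2)<z/r^2$ contested points.

Since $2m\lambda\le4mr$, the number of boxes is as stated. A depth-first traversal of the choices stores $m$ cuttings at a time, and computes at most $m$ cuttings per box. □

### 3.3. Grouping locations that cover the same points

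From here to the end of Section 4, fix an integer $h\ge1$ and put

$$r=n^{1/(2h)}.$$

Multiplicative constants may depend on $h$. The constants $c_2$ and $c_3$ below, and exponents written as $O(1)$, are absolute.

**Lemma 3.** *Let $1\le j\le m$, and let $Z\subset\mathcal P$ satisfy $|Z|\le r^s$ for an integer $0\le s\le2h$. In $O(r^{ds+c_2})$ time, one can partition $\mathbb R^d$ into $O(r^{ds+c_2})$ classes, on each of which $Z\cap E_j(x)$ is constant. Within the same time, one obtains a location in each class and the value of $w(Z\cap E_j(x))$ on it. The class of any given location can then be found in $O(r^{c_2})$ time.*

*Proof.* We build a tree whose nodes carry a region and a list of points. The root carries $\mathbb R^d$ and $Z$, and a node with an empty list is a leaf. At any other node, apply Lemma 1 to its list with parameter $2r$. Every cell that meets the node's region gives a child. The child's region is the intersection, and its list consists of the listed points that $j$-cross the cell. The classes are the regions of the leaves.

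A list at depth $k$ has at most $r^s/(2r)^k$ points, so the depth is at most $s+1$. There are $O(r^{dk+1})$ nodes at depth $k$, because $\log^{4(2h+1)}(4r)=O(r)$. Each region is an intersection of at most $2h+1$ cells, so it can be tested and sampled in constant time. Processing all nodes at depth $k\le s$ thus takes $O(r^{dk+s-k+O(1)})=O(r^{ds+O(1)})$ time.

On each path from the root to a leaf, every point of $Z$ leaves the list exactly once. At that node, it is covered by all locations of the region or by none. Hence $Z\cap E_j(x)$ is constant on each class. Its weight is obtained by adding, from the root down, the weights of the points that leave as covered.

To classify a location, descend the tree and test the children at each step. □

## 4. An Algorithm for MCE and MCER

Inside a box, a point that is not contested depends on at most one ellipse. We credit its weight to the locations of that ellipse that cover it, and then discard the point. With fewer points left, more locations become interchangeable, so the candidate lists shrink too.

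**Definition 2.** A *subproblem* consists of a set $Z\subset\mathcal P$, finite nonempty lists of locations $S_1,\dots,S_m$, and *credits* $\beta_j\colon S_j\to\mathbb R$. Its *value* is the maximum of

$$
\sum_{j=1}^m\beta_j(x_j)+w(Z\cap E(Q)) \tag{3}
$$

over all $Q=(x_1,\dots,x_m)\in S_1\times\dots\times S_m$.

**Definition 3.** Consider a subproblem and a box $\Delta=\Delta_1\times\dots\times\Delta_m$ that meets $S_1\times\dots\times S_m$. Define the following disjoint subsets of $Z$:

- $Z_0$ contains the points that, for some $j$, lie in $E_j(x)$ for every $x\in\Delta_j$;
- $Z'$ contains the contested points outside $Z_0$;
- $Z_j$, for $j=1,\dots,m$, contains the points outside $Z_0\cup Z'$ that $j$-cross $\Delta_j$.

For $x\in S_j\cap\Delta_j$, put $\beta'_j(x)=\beta_j(x)+w(Z_j\cap E_j(x))$. Group $S_j\cap\Delta_j$ by the classes of Lemma 3 for $j$ and $Z'$. Let $S'_j$ contain one location of largest $\beta'_j$ from each nonempty group. The subproblem given by $Z'$, the lists $S'_j$ and the credits $\beta'_j$ is the *reduction* to $\Delta$.

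**Lemma 4.** *Every optimal solution of the reduction maximizes (3) over $\Delta\cap(S_1\times\dots\times S_m)$. This maximum is $w(Z_0)$ plus the value of the reduction.*

*Proof.* Let $Q\in\Delta$. All of $Z_0$ is covered. A point of $Z_j$ can be covered only by the $j$-th ellipse. A point of $Z$ that is in none of the sets of Definition 3 is not covered. Therefore, on $\Delta\cap(S_1\times\dots\times S_m)$, expression (3) equals

$$
w(Z_0)+\sum_{j=1}^m\beta'_j(x_j)+w(Z'\cap E(Q)).
$$

Replacing $x_j$ by the location retained from its group leaves $Z'\cap E_j(x_j)$ unchanged, and does not decrease $\beta'_j(x_j)$. Doing so for every $j$ shows that the maximum is attained in $S'_1\times\dots\times S'_m$. □

Algorithm 1 applies this reduction recursively.

---

**Algorithm 1** Algorithm for MCE and MCER

**Input:** An instance and an integer $h\ge1$.
**Output:** The optimal value and an optimal solution.

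```
procedure Cover
    r ← n^(1/(2h))
    for j = 1, …, m do
        S_j ← one location from each class of Lemma 3 for j and P
        β_j ← 0
    return Solve(P, S, β)

procedure Solve(Z, S, β)
    if Z is empty then
        for each j, choose x_j in S_j of largest credit
        return (β_1(x_1) + … + β_m(x_m), (x_1, …, x_m))
    v* ← −∞
    for each box Δ of Lemma 2 for Z and r do
        if Δ meets S_1 × … × S_m then
            compute Z_0 and the reduction (Z', S', β') to Δ
            (v, Q) ← Solve(Z', S', β')
            if w(Z_0) + v > v* then (v*, Q*) ← (w(Z_0) + v, Q)
    return (v*, Q*)
```

---

To describe how the algorithm uses the weights, we recall a model from [16, 17]. Fix the points and the shapes. A *$(\max,+)$-circuit* is a directed acyclic graph whose input gates hold a variable $w_p$ or the constant 0. Every other gate computes the maximum or the sum of two earlier gates. The circuit *solves* the instance if its output gate gives the optimal value for every choice of positive weights. Its size is its number of gates.

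**Theorem 1.** *Let $d=2$ for MCE and $d=3$ for MCER. For every $\varepsilon>0$, there are constants $h$ and $C_\varepsilon$ such that, for all $m\ge2$, Algorithm 1 returns an optimal solution in time at most*

$$m^{C_\varepsilon m}\,n^{dm/2+\varepsilon},$$

*using $O(m^{O(1)}n^{d+\varepsilon})$ space. Every instance is also solved by a $(\max,+)$-circuit of size at most $m^{C_\varepsilon m}n^{dm/2+\varepsilon}$.*

*Proof.* The initial list $S_j$ realizes every set of the form $\mathcal P\cap E_j(x)$. Thus an optimal solution of the initial subproblem is optimal for the instance. By Lemma 2, a call at depth $k$ has $|Z|\le r^{2(h-k)}$, with strict inequality for $k\ge1$. The recursion therefore ends by depth $h$, and correctness follows from Lemma 4 by induction.

By Lemma 3, each list at depth $k$ has $O(r^{2d(h-k)+c_2})$ locations. Consider a call at depth $k<h$ and one of its boxes.

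- The sets $Z_0,\dots,Z_m,Z'$ are found with $O(m|Z|)$ constant-time tests.
- The sets $S_j\cap\Delta_j$ are found by scanning the lists.
- The new credits are found by applying Lemma 3 to $Z_j$, with one query per location.
- The groups are found by applying Lemma 3 to $Z'$, again with one query per location.

We also charge to the box the time to generate it, and the time to solve its reduction when $Z'=\emptyset$. The total charge is

$$O\!\left(m^{c_3}r^{2d(h-k)+c_3}\right)$$

for an absolute constant $c_3$. With $k=0$, this bound covers the initialization as well.

A call has at most $\Gamma r^{dm}$ boxes, where $\Gamma=(c_1m^d\log^4(2mn))^m$. The work of all calls at depth $k$ is therefore

$$
O\!\left(m^{c_3}\,\Gamma^h\,r^{dm(k+1)+2d(h-k)+c_3}\right).
$$

Since $m\ge2$,

$$
dm(k+1)+2d(h-k)=dm(k+1)+2d(h-k-1)+2d\le dmh+6.
$$

As $r^{dmh}=n^{dm/2}$, the running time is $O(m^{c_3}\Gamma^hn^{dm/2+(c_3+6)/(2h)})$. Choose $h\ge(c_3+6)/\varepsilon$. The inequality $\log y\le2y^\tau/\tau$, applied with $\tau=\varepsilon/(8mh)$, gives

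$$
\log^{4mh}(2mn)\le(16mh/\varepsilon)^{4mh}(2mn)^{\varepsilon/2}.
$$

Hence $\Gamma^h\le m^{C'm}n^{\varepsilon/2}$ for some $C'$ depending only on $\varepsilon$, and the time bound follows. At most $h+1$ calls are active at once. Each uses $O(m^{c_3}r^{2dh+c_3})$ space, which proves the space bound.

To obtain a circuit, change Definition 3 slightly: retain the *first* location of each group, and assign to it the largest credit in the group. All locations of a group cover the same points of $Z'$, so the value of the reduction does not change. Now all lists, boxes and recursive calls depend only on the points and the shapes. The optimal value is computed from the weights by a fixed sequence of additions and maxima, whose length is bounded by the running time. □

## 5. A Lower Bound for $(\max,+)$-Circuits

We now show that the coefficient $d/2$ of $m$ in Theorem 1 cannot be lowered in the circuit model. Throughout this section, $m$ is fixed and constants may depend on it. The argument treats MCE and MCER together.

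We take $m$ ellipses that cross pairwise, and put a small grid of $O(N^2)$ points at every crossing. Small displacements of the ellipses then give $N^{dm}$ different solutions. We show that one gate can account for only $O(N^{27d})$ of them.

### 5.1. A rigid family of crossing ellipses

Let $K$ be a large constant, and put $a_i=K^i$ and $b_i=K^{-i}$. The map $\Lambda_i(u,v)=(u/a_i,v/b_i)$ preserves area. Let $D$ be the closed unit disk centered at $(4/5,4/5)$. It lies in $\Sigma=[-2,2]^2$ and does not contain the origin. The *base ellipses* are $B_i=\Lambda_i^{-1}(D)$. We will use the following observation:

$$
\text{for } j\ne i,\quad\Lambda_i\Lambda_j^{-1}(\Sigma)\text{ lies within distance }2/K\text{ of a coordinate axis.} \tag{4}
$$

**Lemma 5.** *For sufficiently large $K$, the following hold.*

*(a) Each $\partial B_i$ contains 13 points that lie in no other base ellipse, and whose images under $\Lambda_i$ form a regular polygon.*

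*(b) Any two of the boundaries cross transversally at four points that lie in no third base ellipse.*

*(c) If ellipses $F_1,\dots,F_m$, with $F_i$ congruent to $B_i$, cover $\bigcup_iB_i$, then $F_i=B_i$ for all $i$.*

*Proof.* (a) Inscribe in $D$ a regular 13-gon with no vertex on a coordinate axis, and apply (4).

(b) Let $i<j$ and $\mu=K^{i-j}$, and write points as $(a_iu,b_jv)$. The two boundaries have equations

$$
(u-\tfrac45)^2+(\mu v-\tfrac45)^2=1,\qquad(\mu u-\tfrac45)^2+(v-\tfrac45)^2=1.
$$

For $\mu=0$, the system has the four nonsingular solutions with $u,v\in\{1/5,7/5\}$. By the implicit function theorem, for large $K$ it has four nonsingular solutions in $[1/10,2]^2$.

The map $\Lambda_k$ sends such a crossing to $(uK^{i-k},vK^{k-j})$. If $k<i$ or $k>j$, one coordinate is at least $K/10$. If $i<k<j$, both coordinates lie in $[0,2/K]$. In either case, the image is outside $D$ for large $K$.

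(c) For $j\ne i$, the set $B_i\cap F_j$ has diameter at most $2K^{\min(i,j)}$ and lies in a strip of width $2K^{-\max(i,j)}$. Its area is therefore at most $4/K$. Put $F=\Lambda_i(F_i)$. Then $D\setminus F$ has area at most $4m/K$. So does $F\setminus D$, since $F$ and $D$ have equal areas.

For large $K$, the convex set $F$ contains the disk $D'$ of radius $1/2$ concentric with $D$. Otherwise, it would miss a cap of $D$ of height $1/2$. Moreover, $F$ contains no point at distance $6/5$ from the center, since the convex hull of such a point and $D'$ has a fixed positive area outside $D$. Thus $\Lambda_i(F_i)\subset\Sigma$ for every $i$.

The ends of the major axis of $B_i$ are mapped by $\Lambda_i$ to $(-1/5,4/5)$ and $(9/5,4/5)$. By (4), for $K>10$ they lie in no $F_j$ with $j\ne i$, so both lie in $F_i$. They are at distance $2a_i$, so they are the ends of its major axis. Hence $F_i=B_i$. □

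Fix such a $K$. The *contacts* of $B_i$ are its 13 *private* points from (a) and its *crossings* from (b).

For $y\in\mathbb R^d$, let $B_i(y)$ be $B_i$ translated by $(a_iy^{(1)}/2,\,b_iy^{(2)}/2)$ and rotated about its center by $y^{(3)}/(a_i/b_i-b_i/a_i)$. For $d=2$, read $y^{(3)}=0$. Let $f_i(p,y)=(u/a_i)^2+(v/b_i)^2-1$, where $(u,v)$ are the coordinates of $p$ in the frame of $B_i(y)$. Thus $p\in B_i(y)$ exactly when $f_i(p,y)\le0$.

Consider a contact $c$ of $B_i$, with $\Lambda_i(c)=(\frac45+\cos\varphi,\frac45+\sin\varphi)$. Let $\nu_{i,c}$ be the gradient of $f_i(\cdot,0)$ at $c$, and put

$$
\ell_{i,c}(y)=y^{(1)}\cos\varphi+y^{(2)}\sin\varphi+y^{(3)}\sin2\varphi.
$$

Write $\|\cdot\|$ for the 1-norm, so that $|\ell_{i,c}(y)|\le\|y\|$. The derivative of $f_i(c,\cdot)$ at 0 is $-\ell_{i,c}$. Taylor's formula therefore gives a constant $C$ such that

$$
|f_i(c+e,y)-\nu_{i,c}\cdot e+\ell_{i,c}(y)|\le C(\|e\|^2+\|y\|^2)\quad\text{for }\|e\|,\|y\|\le1. \tag{5}
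$$

Since the private contacts have equally spaced angles,

$$
\sum_{c\text{ private to }B_i}\ell_{i,c}=0. \tag{6}
$$

A nonzero trigonometric polynomial of degree at most two has at most four roots in $[0,2\pi)$. By compactness, there is $\gamma>0$ such that, for every $i$ and every set $G$ of five contacts of $B_i$,

$$
\max_{c\in G}|\ell_{i,c}(y)|\ge\gamma\|y\|\quad\text{for all }y\in\mathbb R^d. \tag{7}
$$

### 5.2. The demand points

Fix $0<\kappa\le1$ with $C\kappa\le\gamma/24$. Take it small enough that every contact $c$ has a neighborhood missed by all $B_k(y)$ with $c\notin B_k$ and $\|y\|\le\kappa$.

**Lemma 6.** *There is a finite set $A\subset\bigcup_i\operatorname{int}B_i$ such that every solution covering $A$ consists of ellipses $B_i(z_i)$ with $\|z_i\|\le\kappa$.*

*Proof.* Take finite sets $A_1\subset A_2\subset\cdots$ whose union is a dense subset of $\bigcup_i\operatorname{int}B_i$. Suppose that each $A_k$ is covered by a solution that is not of the stated form. Along a subsequence, each ellipse either converges or escapes to infinity.

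The limit ellipses are closed and cover the dense set, so they cover $\bigcup_iB_i$. No ellipse escapes, since we could otherwise place it anywhere and contradict Lemma 5(c). By the same lemma, the $i$-th ellipse converges to $B_i$. As $a_i>b_i$, its angle converges to 0 modulo $\pi$. So the solutions eventually have the stated form, a contradiction. □

Put $R=50/\gamma$, $W=R+2$ and $M=2W/\gamma$. For an integer $N\ge1$, a *test vector* is a tuple $x=(x_1,\dots,x_m)$ with $x_i\in\{M,2M,\dots,NM\}^d$. There are $N^{dm}$ test vectors. All of them satisfy $|\ell_{i,c}(x_i)|\le L$, where $L=\lceil dMN\rceil$.

**Definition 4.** For $\eta>0$, the demand set $\mathcal P$ consists of $A$ and the following points, where $u$ and $v$ range over the integers in $[-L,L]$.

- At each private contact $c$ of $B_i$, the points $c+\eta(u-\frac12)e$, where $e$ is a fixed vector with $\nu_{i,c}\cdot e=1$.
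- At each crossing $c$ of $B_i$ and $B_j$, the points $c+\eta(u-\frac12)e+\eta(v-\frac12)e'$, where $(e,e')$ is the basis dual to $(\nu_{i,c},\nu_{j,c})$.

We call $u$ the *$i$-level* of the point, and $v$ its *$j$-level*.

For $y\in(\mathbb R^d)^m$ and $\sigma\in\{0,1\}$, we define a set $U_\sigma(y)\subset\mathcal P$. It contains $A$. It contains a point placed at a contact $c$ exactly when, for some $i$ with $c\in\partial B_i$, the point's $i$-level is at most $\ell_{i,c}(y_i)+\sigma$.

For small $\eta$, all these points are distinct, and $|\mathcal P|=\Theta(N^2)$. The *core* consists of $A$ and the points of level $-L$ at private contacts. It is contained in $U_0(x)$ for every test vector $x$. A subset of $\mathcal P$ is *coverable* if some solution covers all of it.

**Lemma 7.** *For each $N$ and all sufficiently small $\eta$, the following hold.*

*(a) $U_0(x)$ is coverable for every test vector $x$.*

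*(b) Every coverable set containing the core is contained in $U_1(y)$ for some $y\in(\mathbb R^d)^m$.*

*Proof.* Let $p$ be a point of $i$-level $u$ at $c$. With $N$ fixed and $y_i$ in any fixed bounded set, (5) gives

$$
f_i(p,\eta y_i)=\eta\left(u-\tfrac12-\ell_{i,c}(y_i)\right)+O(\eta^2). \tag{8}
$$

For small $\eta$, this is negative if $u\le\ell_{i,c}(y_i)$, and positive if $u>\ell_{i,c}(y_i)+1$. Every point of $A$ is interior to a base ellipse. Hence the ellipses $B_i(\eta x_i)$ cover $U_0(x)$, which proves (a).

For (b), Lemma 6 shows that a covering solution consists of ellipses $B_i(z_i)$ with $\|z_i\|\le\kappa$. For small $\eta$, a point placed at $c$ can then be covered by $B_i(z_i)$ only if $c\in\partial B_i$.

Fix $i$. By (6) and (7), some private contact $c$ of $B_i$ has $\ell_{i,c}(z_i)\le-\gamma\|z_i\|/12$. Its point of level $-L$ lies in $B_i(z_i)$, so (5) yields

$$
0\ge-\eta(L+\tfrac12)+\frac{\gamma}{12}\|z_i\|-C\kappa\|z_i\|-O(\eta^2).
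$$

For small $\eta$, it follows that $y_i=z_i/\eta$ satisfies $\|y_i\|\le24(L+1)/\gamma$. Thus (8) applies, and every covered point belongs to $U_1(y)$. □

### 5.3. Solutions that share a gate

Fix $\eta$ as in Lemma 7, and a circuit that solves the instance. A *derivation* is a tree obtained by unfolding the circuit from its output, keeping one argument of each maximum and both arguments of each sum. The output of the circuit is the largest sum of the leaves of a derivation. A leaf holding $w_p$ has *label* $p$.

By continuity, the circuit is also correct for nonnegative weights. This has three standard consequences (compare [17, 23]).

1. No derivation repeats a label. Otherwise, giving that point weight 1 and all others weight 0 would produce an output of at least 2.
2. The labels of a derivation form a coverable set. To see this, give weight 1 to these points and 0 to the others.
3. Every coverable set is contained in the labels of some derivation. To see this, give weight 1 to that set and 0 to the others, and use the first fact.

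For each test vector $x$, fix a derivation whose labels include $U_0(x)$. The *mark* of $x$ at a private contact $c$ of $B_i$ is the point of level $\lfloor\ell_{i,c}(x_i)\rfloor$ at $c$. It belongs to $U_0(x)$. The *pattern* of a node of the derivation is the set of private contacts whose marks are labels in its subtree.

**Definition 5.** For a gate $g$ and a set $T$ of private contacts, $\mathcal T(g,T)$ is the set of test vectors whose derivation has a copy of $g$ with pattern $T$. The set $I_T$ consists of the indices $i$ such that at least nine private contacts of $B_i$ lie in $T$. The set $J_T$ consists of those for which at most four do.

**Lemma 8.** *Let $x,x'\in\mathcal T(g,T)$.*

*(a) If $i\notin I_T\cup J_T$, then $x_i=x'_i$.*

*(b) Let $c$ be a crossing of $B_i$ and $B_j$, with $i\in I_T$ and $j\in J_T$. Then $\ell_{i,c}(x'_i-x_i)>W$ and $\ell_{j,c}(x_j-x'_j)>W$ cannot both hold.*

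*Proof.* In the derivation of $x$, let $X$ be the set of labels in the subtree of the chosen copy of $g$, and let $Y$ be the set of remaining labels. Define $X'$ and $Y'$ likewise for $x'$.

Exchanging the two subtrees gives two derivations. Hence $X\cap Y'=X'\cap Y=\emptyset$, and both $X\cup Y'$ and $X'\cup Y$ are coverable. A point of $U_0(x)\cap U_0(x')$ therefore lies in $X\cap X'$ or in $Y\cap Y'$, so it belongs to both new sets. In particular, both contain the core. By Lemma 7(b), there are $y$ and $y'$ with

$$
X\cup Y'\subset U_1(y),\qquad X'\cup Y\subset U_1(y').
$$

Consequently,

$$
U_0(x)\cap U_0(x')\subset U_1(y)\cap U_1(y'),\qquad U_0(x)\cup U_0(x')\subset U_1(y)\cup U_1(y'). \tag{9}
$$

Fix $i$, and write $\ell=\ell_{i,c}$ for a private contact $c$ of $B_i$. Applying (9) to the lower and to the higher of the two marks at $c$ gives

$$
\begin{aligned}
\min\{\ell(y_i),\ell(y'_i)\}-\min\{\ell(x_i),\ell(x'_i)\}&\ge-2,\\
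\max\{\ell(y_i),\ell(y'_i)\}-\max\{\ell(x_i),\ell(x'_i)\}&\ge-2.
\end{aligned}
$$

Over the 13 private contacts, these 26 differences add up to zero by (6). Each therefore lies in $[-2,50]$. So, at each private contact, the pair $(\ell(y_i),\ell(y'_i))$ is within 50, coordinatewise, of either $(\ell(x_i),\ell(x'_i))$ or $(\ell(x'_i),\ell(x_i))$. One alternative occurs at five or more contacts. By (7), the index $i$ is of at least one of two kinds:

- *straight*, meaning $\|y_i-x_i\|\le R$ and $\|y'_i-x'_i\|\le R$;
- *switched*, meaning $\|y_i-x'_i\|\le R$ and $\|y'_i-x_i\|\le R$.

Suppose that $x_i\ne x'_i$. By (7), at least nine private contacts satisfy $|\ell(x_i-x'_i)|\ge\gamma M>W$. Take one of them, $c$. Exchanging all primed and unprimed objects preserves $T$ and the two kinds, so we may assume $\ell(x_i)>\ell(x'_i)+W$. The mark of $x$ at $c$ then has level greater than $\ell(x'_i)+R+1$.

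If $i$ is straight, this mark is outside $U_1(y')$, hence outside $Y$, and so $c\in T$. If $i$ is switched, it is outside $U_1(y)$, hence outside $X$, and so $c\notin T$. Thus an index with $x_i\ne x'_i$ lies in $I_T$ if it is straight, and in $J_T$ if it is switched. This proves (a).

Suppose that both inequalities in (b) hold. Then $x_i\ne x'_i$ and $x_j\ne x'_j$, so $i$ is straight and $j$ is switched. Consider the point at $c$ with $i$-level $u=\lfloor\ell_{i,c}(x'_i)\rfloor$ and $j$-level $v=\lfloor\ell_{j,c}(x_j)\rfloor$. It lies in both $U_0(x')$ and $U_0(x)$. However,

$$
u>\ell_{i,c}(x_i)+R+1\ge\ell_{i,c}(y_i)+1,\qquad v>\ell_{j,c}(x'_j)+R+1\ge\ell_{j,c}(y_j)+1.
$$

So it does not lie in $U_1(y)$, which contradicts (9). □

We will use Lemma 8(b) to orient every crossing from an ellipse that constrains the other. The next lemma shows that a few ellipses then determine a whole side. In a directed multigraph, the *closure* of a vertex set is obtained by repeatedly adding any vertex that receives at least five edges from the current set.

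**Lemma 9.** *Let $I$ and $J$ be disjoint finite sets, and join every pair in $I\times J$ by four arbitrarily oriented edges. Then some set of at most nine vertices has a closure that contains $I$ or contains $J$.*

*Proof.* Let $V$ be a largest closure of a set of at most eight vertices. If $V$ misses at most one vertex of $I$, or at most one of $J$, adding that vertex to the starting set finishes the proof. Otherwise, take distinct $i_1,i_2\in I\setminus V$ and distinct $j_1,j_2\in J\setminus V$.

At most eight edges go from $V$ to $\{j_1,j_2\}$. Call a vertex of $V\cap I$ exceptional if it receives fewer than five edges from $\{j_1,j_2\}$. Such a vertex sends at least four edges there, so there are at most two exceptional vertices in $V\cap I$. Symmetrically, at most two vertices of $V\cap J$ are exceptional with respect to $\{i_1,i_2\}$.

The exceptional vertices, together with $i_1,i_2,j_1,j_2$, form a set of at most eight vertices. Its closure strictly contains $V$, a contradiction. □

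**Lemma 10.** *For every $g$ and $T$, there are lists $\mathcal L^{\rm in}(g,T)$ and $\mathcal L^{\rm out}(g,T)$, of $O(N^{9d})$ tuples each, such that every $x\in\mathcal T(g,T)$ satisfies*

$$
(x_i)_{i\notin J_T}\in\mathcal L^{\rm in}(g,T)\qquad\text{or}\qquad(x_i)_{i\notin I_T}\in\mathcal L^{\rm out}(g,T). \tag{10}
$$

*Proof.* For a crossing $c$ of $B_i$ and $B_j$, with $i\in I_T$ and $j\in J_T$, put

$$
\pi_c(x)=\left(\lfloor\ell_{i,c}(x_i)/W\rfloor,\ \lfloor\ell_{j,c}(x_j)/W\rfloor\right).
$$

Split $\mathcal T(g,T)$ into four parts by the parities of these two integers. Within a part, distinct integers correspond to values more than $W$ apart. By Lemma 8(b), the image of each part is therefore a chain in the coordinatewise order on $\mathbb Z^2$.

An element $(s,t)$ of a finite chain is either the largest one with first coordinate $s$, or the largest one with second coordinate $t$. Otherwise, the chain would contain incomparable elements $(s,t')$ and $(s',t)$. Splitting once more, we obtain eight parts. On each of them, one coordinate of $\pi_c$ determines the other.

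Take the common refinement of these partitions over all such crossings. It has $O(1)$ parts. Fix one, and regard each crossing as an edge between $i$ and $j$, directed from the determining coordinate to the determined one.

Suppose that two vectors $x,x'$ of this part agree at the tails of five edges entering an index $k$. Then $|\ell_{k,c}(x_k-x'_k)|<W$ at five contacts of $B_k$. By (7), $\|x_k-x'_k\|<W/\gamma<M$, so $x_k=x'_k$. Hence agreement on a set of indices implies agreement on its closure.

By Lemma 9, the restriction of $x$ to $I_T$, or else its restriction to $J_T$, takes at most $N^{9d}$ values on the part. By Lemma 8(a), the coordinates outside $I_T\cup J_T$ are constant. Collecting the resulting tuples over all parts gives the two lists. □

### 5.4. Counting the gates

**Theorem 2.** *Fix $m\ge2$, and let $d=2$ for MCE and $d=3$ for MCER. There are $m$ ellipse shapes such that, for every sufficiently large $n$, some set of $n$ demand points requires $(\max,+)$-circuits of size*

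$$\Omega\!\left(n^{d\max\{2,\;m-27\}/2}\right).$$

*Proof.* Consider a circuit of size $s$ that solves the instance of Definition 4. Call a node in the derivation of a test vector $x$ *inner* if the first alternative of (10) holds for its gate and pattern, and *outer* if the second holds. Every node is at least one of the two.

The pattern of the root contains all private contacts, so there $I_T=\{1,\dots,m\}$. After adding the empty tuple to the corresponding list, we may assume that the root is outer. Choose a deepest outer node, and let $T$ be its pattern. All its children are inner. There are three cases.

- *The node is a leaf.* Then $|T|\le1$ and $I_T=\emptyset$, so its list entry is all of $x$.
- *The node is a maximum.* Its child also has pattern $T$. Since $I_T\cap J_T=\emptyset$, the two list entries determine $x$.
- *The node is a sum.* Its children have patterns $T_1,T_2$ with $T=T_1\cup T_2$. An index missing from all three list entries would lie in $I_T\cap J_{T_1}\cap J_{T_2}$. This set is empty because $4+4<9$, so the three entries determine $x$.

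Thus $x$ is determined by a gate, a constant number of choices of children and patterns, and at most three list entries. Hence $N^{dm}=O(sN^{27d})$. The instance has $\Theta(N^2)$ points, which gives $s=\Omega(|\mathcal P|^{d(m-27)/2})$.

For the other bound, omit the points at crossings from Definition 4. The instance now has $\Theta(N)$ points, and Lemmas 7 and 8(a) hold with the same proofs. In the derivation of $x$, choose a deepest node whose pattern contains at least five private contacts of $B_1$. This node must be a sum whose children have at most four each. Its pattern $T$ thus contains between five and eight of them, so $1\notin I_T\cup J_T$. By Lemma 8(a), its gate and pattern determine $x_1$. Hence $N^d\le2^{13m}s$, and $s=\Omega(|\mathcal P|^d)$.

Finally, in either construction, take the largest $N$ for which there are at most $n$ points, and add arbitrary points to reach $n$. A circuit for the enlarged instance solves the original one when the new inputs are set to 0, so the bounds carry over. □

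Theorems 1 and 2 place the exponent of the worst-case circuit size between $3m/2-41$ and $3m/2$ for MCER, and between $m-27$ and $m$ for MCE. For $m=2$, it is exactly 3 and 2, respectively.

The lower bound uses ellipses whose aspect ratios depend on $m$, so it makes no claim about disks. Nor does it apply to algorithms that subtract weights or let the weights guide the search, such as branch and bound.
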